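\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{D}

\newcommand{\pd}{P_{\mathrm{data}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hphi}{\hat{\phi}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\fW}{\mathbb{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bK}{\bar{K}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\relu}{\operatorname{ReLU}}
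\newcommand{\Cov}{\operatorname{Cov}}

\title{Generalization Bounds for Flow Matching with\\ One Noise Draw and One Weight per Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching is known to learn a compactly supported distribution in Wasserstein-$p$ distance at the rate $n^{-1/d}$, for every $d$ above the Wasserstein dimension $d_p^\ast$ of the target. The existing guarantee is obtained by reproducing the empirical measure. It prescribes $n^{\Theta(D/d)}$ network weights and Monte Carlo samples, where $D$ is the ambient dimension, and its hyperparameters depend on $d$ and $p$. We show that size-penalized flow matching attains this rate with at most $n$ finite-precision weights and a single Gaussian draw per observation. For fixed $D$, both counts are optimal up to logarithmic factors. The estimator is tuned from $n$ and $D$ alone, and its error bound is non-asymptotic, polynomial in $D$, and valid for all $p\ge1$ at once. The exponent is never worse than $1/d_p^\ast$ and can be much better. If the data consist of independent parts in unknown orthogonal subspaces, the rate is set by the largest dimension of a part instead of the sum of the dimensions, which no analysis through the empirical measure can achieve. The main step is to show that the error of the sampler is linear in the excess risk, where Pinsker's inequality gives a square root, because the least-squares residual is nearly orthogonal to the directions that affect the generated law.
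\end{abstract}

\section{Introduction}
Flow matching \citep{lipman,albergo,liu} turns generative modeling into regression. One interpolates between Gaussian noise and data, fits a neural network to the velocity of the interpolant, and integrates the fitted field to produce samples. The method is mostly applied to data with very many coordinates, such as images, so a useful theory must explain why its cost depends only mildly on the ambient dimension $D$.

Most statistical guarantees either have exponents that involve $D$ or assume smoothness. Rates of the first kind are due to \citet{fukumizu} and \citet{zhou} and, for networks trained by gradient descent, to \citet{anand}. Intrinsic rates are known for flow matching on smooth manifolds \citep{kumar} and under smooth latent models \citep{hao}. For diffusion models, $\fW_1$ rates are known for smooth densities on subspaces and manifolds \citep{oko,tang,azangulov,fu}. \citet{mu} construct small score networks for arbitrary low-dimensional supports, but their result concerns approximation and not estimation.

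The strongest guarantee we know of that assumes no regularity is the main theorem of \citet{cbb}, which follows a similar result for diffusion models \citep{cbbdiff}. For any target $\pd$ on $[0,1]^D$, any $d>d_p^\ast(\pd)$ and all large $n$, it states that with probability at least $1-\xi$,
\begin{equation}\label{eq:old}
\fW_p(\hP^{\mathrm{FM}},\pd)\lesssim n^{-1/d}+\big(\log(1/\xi)/n\big)^{1/(2p)} .
\end{equation}
The ambient dimension has left the rate, but it remains in the cost. The theorem calls for more than $n^{p(2p+1)(D+2)/d}$ weights and more than $n^{p(2p+1)(D+6)/d}$ Monte Carlo samples, and its authors leave the reduction of the network size open. These resources are spent on fitting the velocity of the empirical measure, so the argument also cannot show any gain over resampling the training set. We ask whether \eqref{eq:old} can be reached when each observation is paired with one noise vector and the network has no more weights than there are observations.

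\paragraph{Summary of Contributions}
We answer this question for a least-squares estimator with one ReLU network per noise scale and a penalty on the number of weights.
\begin{itemize}
\item \textbf{Optimal network and Monte Carlo sizes.} The rate $n^{-1/d}$ holds for every $d>d_p^\ast(\pd)$ with $n$ noise draws and at most $n$ weights in total (Theorem~\ref{main}). Neither count can be lowered by a power of $n$. The estimator does not know $d$, $p$ or $\xi$, and the bound holds for every $n\ge3$ with a prefactor polynomial in $D\log n$.
\item \textbf{Faster rates.} The dimension $d_p^\ast$ is replaced by one that is never larger and can be half as large. For data with independent parts, the same estimator improves the exponent by a factor that grows with the number of parts, and it is then polynomially more accurate than the empirical measure.
\item \textbf{A sampling bound without the square root.} We expand the law of the sampler to first order in the velocity error. The remainder is of the order of the excess risk. The first-order term is a correlation between the error and a posterior covariance. This covariance is an average of small networks, and a size-penalized minimizer is nearly uncorrelated with every small network.
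\end{itemize}

\section{Background and Problem Setting}\label{background}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed Euclidean ball, and $\fW_p$ for the Wasserstein-$p$ distance. The letter $C$ denotes absolute constants, and $A\precsim B$ means $A\le C(D\log n)^CB$. In particular, $\precsim$ hides no dependence on $p$, $\xi$ or $\pd$. The map $\cl$ clips each coordinate to $[-K,K]$, and $\bK=K\sqrt D$. The integers $K$ and $b$ are fixed in D~\ref{design}.

\begin{defn}[Neural networks]\normalfont
A network is a finite directed acyclic graph with edge weights in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Its input nodes hold the coordinates of the argument and the constant $1$. Every other node forms the weighted sum of its parents, and a hidden node may then apply $\relu(u)=u\vee0$. The size of a network is its number of edges. We let $\cF$ be the set of functions $\phi=\cl\circ f$, where $f:\Real^{D+1}\to\Real^D$ is computed by a network, and we let $\cW(\phi)$ be the least size of such a network. The zero function has size $0$.
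\end{defn}

\subsection{Flow-matching}
Let $X_1\sim\pd$ and $X_0\sim\cN(0,I_D)$ be independent, and let $X_t=\alpha_tX_1+\beta_tX_0$. The schedule is continuous on $[0,1]$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. On $[0,1)$ it is continuously differentiable, with $\beta_t>0$ and $\gamma_t:=\dot\alpha_t-\alpha_t\dot\beta_t/\beta_t>0$. The linear and variance-preserving schedules qualify. Flow matching regresses $\dot X_t=(\dot\beta_t/\beta_t)X_t+\gamma_tX_1$ on $(X_t,t)$.

As is customary \citep{karras}, we rescale the input and output of the network. Its input is
\[
(y,\theta)=\Big(\frac{\alpha_tx}{\alpha_t^2+\beta_t^2},\ \frac{\alpha_t^2}{\alpha_t^2+\beta_t^2}\Big).
\]
The map $t\mapsto\theta$ is an increasing bijection of $[0,1]$, and $X_t$ becomes $Y=\theta X_1+\sqrt{\theta(1-\theta)}X_0$. Put
\[
\sigma_j=2^{-j},\qquad T_j=1-\sigma_j^2,\qquad J=\lceil\log_4n\rceil .
\]
For $0\le j<J$, we call $[T_j,T_{j+1})$ block $j$ and divide it into $H$ equal steps. This gives a grid $0=\theta_0<\dots<\theta_N=T_J$ with $N=JH$ and steps $h_k=\theta_{k+1}-\theta_k$. On block $j$ the velocity is modeled as
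\[
v(x,t)=(\dot\beta_t/\beta_t)\,x+\gamma_t\big(y+\sigma_j\phi_j(y,\theta)\big),\qquad \phi_j\in\cF .
\]
The flow-matching residual $v(X_t,t)-\dot X_t$ is then $\gamma_t\sigma_j$ times $\phi_j(Y,\theta)-(X_1-Y)/\sigma_j$.

Pair each observation $x_i$ with one independent draw $z_i\sim\cN(0,I_D)$. For each block $j$, draw $\theta_{ij}$ independently and uniformly from its $H$ grid points, and set $y_{ij}=\theta_{ij}x_i+\sqrt{\theta_{ij}(1-\theta_{ij})}\,z_i$. The estimator is
\begin{equation}\label{eq:erm}
\hphi_j\in\operatorname*{argmin}_{\phi\in\cF}\Big\{\frac1n\sum_{i=1}^n\Big\|\phi(y_{ij},\theta_{ij})-\cl\Big(\frac{x_i-y_{ij}}{\sigma_j}\Big)\Big\|^2+\lambda\,\cW(\phi)\Big\}.
\end{equation}
Only finitely many $\phi$ can compete with $\phi=0$, so a minimizer exists. Ties are broken by a fixed enumeration of $\cF$.

\paragraph{Stochastic Sampling}
Start from $\hat Y_0=0$. For $\theta_k$ in block $j$, and with independent $\zeta_k\sim\cN(0,I_D)$, set
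\begin{equation}\label{eq:sampler}
\hat Y_{k+1}=\hat Y_k+\frac{h_k}{1-\theta_k}\,\sigma_j\hphi_j(\hat Y_k,\theta_k)+\sqrt{\frac{h_k(1-\theta_{k+1})}{1-\theta_k}}\;\zeta_k .
\end{equation}
This is ancestral sampling \citep{ho} in the rescaled variables. It discretizes the score-corrected SDE used by \citet{cbb}, with the time-dependent diffusion coefficient $(2\beta_t^2\gamma_t/\alpha_t)^{1/2}$ in place of a constant. We write $\hP$ for the law, given the trained networks, of the projection of $\hat Y_N$ onto $B(0,1)$.

\subsection{Intrinsic Data Dimension}
Let $\cN_\epsilon(\mu,\tau)$ be the least number of open $\ell_\infty$-balls of radius $\epsilon$ that cover a set of $\mu$-mass at least $1-\tau$. The upper Wasserstein dimension of \citet{weed} is
\[
d_p^\ast(\mu)=\inf\Big\{s>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\cN_\epsilon(\mu,\epsilon^{sp/(s-2p)})}{\log(1/\epsilon)}\le s\Big\}.
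\]
Our bounds use a finer quantity, which weighs each point by the mass near it.

\begin{defn}[Local-mass dimension]\normalfont
For a probability measure $\mu$ on $\Real^D$, let
\[
\Psi_n(\mu,r)=\int\Big(1\wedge\frac1{\sqrt{n\,\mu(B(x,r))}}\Big)\diff\mu(x),\qquad
\cR_{p,n}(\mu)=\sup_{0<r\le1}r\,\Psi_n(\mu,r)^{1/p},
\]
and let $d_p^\circ(\mu)=\inf\{d>2p:\ \sup_nn^{1/d}\,\cR_{p,n}(\mu)<\infty\}$.
\end{defn}

Note that $\Psi_n(\mu,r)\ge n^{-1/2}$, that $\Psi_n$ is nonincreasing in $r$, and that neither dimension changes when $\mu$ is rescaled. The quantity $\Psi_n$ is a grid-free form of the sum $\sum_Q\mu(Q)\wedge\sqrt{\mu(Q)/n}$ over cubes $Q$, which is familiar from the study of empirical measures \citep{fournier}; see \citet{boedihardjo} for other refined descriptions of their error.

\begin{lemma}\label{lem:dim}
(a) For every $\mu$ and $p\ge1$, $d_p^\circ(\mu)\le d_p^\ast(\mu)$.
(b) Let $R_0\ge1$. If for each $r\le1$ the support of $\mu$ is covered by $(R_0/r)^k$ sets of diameter at most $r$, then $\cR_{p,n}(\mu)\le R_0\,n^{-1/(k\vee2p)}$ for all $n$.
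\end{lemma}

\begin{defn}[Splitting]\normalfont
A splitting of $\mu$ is a decomposition of $\Real^D$ into $A\le D$ orthogonal subspaces such that the projections $X^{(1)},\dots,X^{(A)}$ of $X\sim\mu$ onto them are independent. Their laws $\mu^{(1)},\dots,\mu^{(A)}$ are its parts. Every $\mu$ has the trivial splitting with $A=1$.
\end{defn}

\section{Two Proof of Concept Examples}\label{examples}
The following targets show how far the Wasserstein dimension can be from the rate that flow matching attains.

\paragraph{Variable bit depth}
Let $D>4p$, $\varsigma=Dp/(D-2p)$ and $G_l=2^{-l}\mathbb Z^D\cap[0,1)^D$. Consider $\mu=(1-2^{-\varsigma})\sum_{l\ge0}2^{-\varsigma l}\operatorname{Unif}(G_l)$, the law of a uniform vector recorded to a random number of bits. Appendix~\ref{app:dim} shows that $d_p^\ast(\mu)=D$ and $\cR_{p,n}(\mu)=O(n^{-2/D})$. The rate in \eqref{eq:old} is at best $n^{-1/D}$, and Theorem~\ref{main}(a) gives its square up to logarithms.

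\paragraph{Independent parts}
Let $\mu$ be an unknown rotation of a product of $A$ uniform laws on spheres of dimension $k\ge4p$. Balls of radius $r$ have mass $O(r^{Ak})$. Hence $d_p^\ast(\mu)\ge Ak$, and every measure with $n$ atoms is at distance $\gtrsim n^{-1/(Ak)}$ from $\mu$. Theorem~\ref{main}(b) and Lemma~\ref{lem:dim}(b) give $n^{-1/k}$ up to logarithms. The upper bound remains true if the parts are arbitrary laws on sets with $k$-dimensional covering numbers.

\section{Theoretical Analyses}
\subsection{Main Result and Inference}
\begin{assumption}\label{ass}
The observations $x_1,\dots,x_n$, $n\ge3$, are independent draws from $\pd$, and $\pd(B(0,1))=1$.
\end{assumption}
Data on $[0,1]^D$, as in \eqref{eq:old}, satisfy this after division by $\sqrt D$.

\paragraph{Design Choices}
The clipping level, the precision and the penalty depend only on $n$ and $D$.
\begin{design}\label{design}
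For a sufficiently large absolute constant $C_0$, take
\[
K=1+\big\lceil4\sqrt{\log(nD)}\big\rceil,\qquad b=\lceil C_0\log(nD)\rceil,\qquad\lambda=C_0\bK^2b/n .
\]
The number $H$ of steps per block is any integer in $[1,n]$. The default is $H=n$.
\end{design}

\begin{theorem}[Main Theorem]\label{main}
Under Assumption~\ref{ass} and D~\ref{design}, the networks \eqref{eq:erm} always satisfy $\sum_{j<J}\cW(\hphi_j)\le n$. For every $\xi\in(0,1)$, with probability at least $1-\xi$, the following hold simultaneously for all $p\ge1$, where $C$ is an absolute constant and $\Delta_p=\big(\frac{\log(e/\xi)}n+\frac1H\big)^{1/(2p)}$.
\begin{itemize}
\item[(a)] $\displaystyle\fW_p(\hP,\pd)\le C(D\log n)^C\big(\cR_{p,n}(\pd)+\Delta_p\big)$.
\item[(b)] For every splitting of $\pd$, $\displaystyle\ \fW_p(\hP,\pd)\le C(D\log n)^C\Big(\max_{a\le A}\cR_{2p,n}\big(\pd^{(a)}\big)+\Delta_p\Big)$.
\end{itemize}
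\end{theorem}

\begin{cor}\label{cor}
Suppose that $d>d_p^\circ(\pd)$, which holds whenever $d>d_p^\ast(\pd)$, or that $d>\max_ad^\circ_{2p}(\pd^{(a)})$ for some splitting. Let $0<c<1-2p/d$ and $n^{1-c}\le H\le n$. Then for all large $n$, with probability at least $1-\exp(-n^c)$,
\[
\fW_p(\hP,\pd)\le n^{-1/d}.
\]
\end{cor}

\paragraph{Inference for Data Supported on a Manifold}
Let $\pd$ be any law on a compact $k$-dimensional $C^1$ manifold, with $k>2p$. For $H=n$ and fixed $\xi$, Lemma~\ref{lem:dim}(b) gives $\fW_p(\hP,\pd)\precsim R_0n^{-1/k}$. This is the minimax rate \citep{singh} up to logarithms, where \eqref{eq:old} leaves a polynomial slack. The manifold enters only through its covering numbers.

\paragraph{Comparison with Existing Bounds}
The table compares Corollary~\ref{cor} with the main theorem of \citet{cbb}. In their column we omit additional schedule-dependent powers of $n$.
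\begin{center}
\begin{tabular}{lll}
\hline
 & \citet{cbb} & This paper\\
\hline
Rate $n^{-1/d}$ for $d$ above & $d_p^\ast$ & $d_p^\circ\wedge\max_ad_{2p}^\circ(\pd^{(a)})$\\
Weights & $n^{p(2p+1)(D+2)/d}$ & at most $n$\\
Noise draws & $n^{p(2p+1)(D+6)/d}$ & $n$\\
Sampling steps & $n^{2p(2p+1)/d}$ & any power of $n$ above $n^{2p/d}$\\
\hline
\end{tabular}
\end{center}
The two estimators are not the same. Theirs uses a single network and a uniform grid. Ours uses one network per noise scale, as do \citet{oko} and \citet{kumar}, together with a size penalty. There is one regime in which \eqref{eq:old} is sharper: when $\xi$ is so small that the confidence term dominates, our bound carries an extra power of $\log n$. \citet{kumar} also use one noise draw per observation, and they treat the ODE sampler, but they require a smooth manifold, a density bounded below and a one-sided Lipschitz constraint. Adaptation of diffusion models to factorized targets was shown by \citet{kwon} for smooth densities. Part (b) needs neither a density nor a known basis.

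\paragraph{Choice of Early Stopping and Discretization}
The sampler stops at $1-\theta\asymp1/n$ for every target. No knowledge of $d$ is needed to choose this time, since the penalty controls overfitting on the fine blocks and the clipping limits how far those blocks can move a sample. The default $H=n$ gives $O(n\log n)$ steps and serves all $p$ and $d$ at once.

\paragraph{Network and Monte Carlo Scaling}
Fix integers $2p<k\le D$ and consider all laws on a $k$-dimensional cube. Theorem~\ref{main} reaches accuracy $\varepsilon$ on this class with $\varepsilon^{-k}$ training pairs and weights, up to logarithms. A procedure trained on $m$ pairs sees at most $m$ observations, so the minimax bound forces $m\gtrsim\varepsilon^{-k}$.

For the weights, choose $M\asymp\varepsilon^{-k}$ disjoint pairs of points in the cube, with all points $17\varepsilon$-separated. By the Varshamov--Gilbert lemma, there are $2^{M/8}$ ways of selecting one point per pair such that any two differ in at least $M/8$ pairs. The corresponding uniform laws are more than $2\varepsilon$ apart in $\fW_1\le\fW_p$. By \eqref{eq:count} below, networks of total size at most $W\le n$ generate at most $e^{Cb(W+1)}$ laws. Accuracy $\varepsilon$ on the whole class therefore requires $b(W+1)\gtrsim\varepsilon^{-k}$, however the $b$-bit networks are trained.

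\subsection{Proof Sketch}\label{sketch}
Let $X\sim\pd$, and let $Y_\theta=\theta X+\mathbb B_\theta$, where $\mathbb B$ is an independent standard Brownian bridge in $\Real^D$. This is the process of \citet{follmer}. It is Markov, and the law of $X$ given its path up to time $\theta$ is proportional to
\begin{equation}\label{eq:post}
\exp\Big(\frac{\langle Y_\theta,x\rangle-\theta\|x\|^2/2}{1-\theta}\Big)\pd(\diff x).
\end{equation}
For block $j$, let $V=(Y_\theta,\theta)$ with $\theta$ uniform on the grid points of the block, and let $\|\cdot\|_j$ and $\langle\cdot,\cdot\rangle_j$ refer to $L^2$ of the law of $V$. Put
\[
\phi_j^\star(V)=\E\big[(X-Y_\theta)/\sigma_j\mid V\big],\qquad\phi_j^\circ(V)=\E\big[\cl\big((X-Y_\theta)/\sigma_j\big)\mid V\big].
\]
We use the auxiliary quantities
\[
q=1+\lceil\log_2\bK^2\rceil,\quad T^-=T_{(j-q)\vee0},\quad T^+=T_{j+q+1},\quad Y^\pm=Y_{T^\pm},\quad r_j=\sigma_j/K,\quad\psi_j=\Psi_n(\pd,r_j).
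\]
Note that $2^q\precsim1$. In the next two lemmas, the networks $\hphi_j\in\cF$ are arbitrary and held fixed.

\paragraph{Error Decomposition}
Hybrid chain $j$ follows $Y$ until time $T_j$ and follows \eqref{eq:sampler} afterwards. Let $\tau_j$ be the total variation distance between hybrids $j$ and $j+1$, restricted to the pair of states at times $T^-$ and $T_J$. Keeping the earlier state ensures that misplaced mass has to travel only a short distance. The argument adapts the one given for $p=1$ by \citet{oko}.

\begin{lemma}\label{lem:decomp}
For all $p\ge1$, $\ \fW_p(\hP,\pd)\precsim n^{-1/(2p)}+\sum_{0\le j<J-q}\sigma_j\tau_j^{1/p}$.
\end{lemma}

\paragraph{Discretization and Sampling Error}
For measurable $F:\Real^{2D}\to\{0,1\}$ and $\theta_k$ in block $j$, define
\[
g_F(y,\theta_k)=\frac{w(\theta_k)}{2\sigma_j}\Cov\big(F(Y^-,Y^+),\,Y^+\mid Y_{\theta_k}=y\big),\qquad
w(\theta_k)=\frac{\sigma_j^4}{32(1-\theta_{k+1})(T^+-\theta_k)} .
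\]
Since $1-\theta_{k+1}\ge\sigma_j^2/4$ and $T^+-\theta_k\ge\sigma_j^2/8$, the weight $w$ lies in $[0,1]$. It is increasing in $k$.

\begin{lemma}\label{lem:tv}
Let $e_j=\|\hphi_j-\phi_j^\star\|_j^2$. For $0\le j<J-q$,
\begin{align}
\tau_j&\le\sqrt{3e_j+3D/H},\label{eq:pinsker}\\
\tau_j&\le48\sup_F\,\langle\hphi_j-\phi_j^\star,g_F\rangle_j+18\sum_{i=j}^{j+q}\big(e_i+D/H\big)+\sqrt{3D/H}.\label{eq:linear}
\end{align}
\end{lemma}

The usual bound \eqref{eq:pinsker} is not enough for Theorem~\ref{main}(a). A region of mass $\tau$ that is too sparse to be learned may contribute about $\tau$ to $e_j$, and \eqref{eq:pinsker} then charges $\sqrt\tau$ for it, while the definition of $d_p^\ast$ allows only $\tau$. In \eqref{eq:linear} the excess risk enters linearly.

\paragraph{Estimation Error}
The first inequality below is complexity regularization \citep{barron91}. The second expresses that $\hphi_j$ cannot be improved by attaching a small network to it. This idea is due to \citet{blasiok} in the context of multicalibration, and it is related to the plug-in property of \citet{bickel}. We need a finite-sample form in which the complexity of $\hphi_j$ does not appear under a square root.

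\begin{lemma}\label{lem:erm}
Let $z\ge1$ and $\cE_j=\inf_{\phi\in\cF}\{\|\phi-\phi_j^\circ\|_j^2+\cW(\phi)/n\}+z/n$. With probability at least $1-e^{-z}$, we have $\|\hphi_j-\phi_j^\circ\|_j^2\precsim\cE_j$ and, for all $g\in\cF$ and $\eta\in[1/n,1]$,
\begin{equation}\label{eq:orth}
\langle\hphi_j-\phi_j^\circ,g\rangle_j\precsim\cE_j+\eta\|g\|_j^2+\frac{\cW(g)+z}{n\eta}.
\end{equation}
\end{lemma}

\paragraph{Approximation Error}
Inequality \eqref{eq:orth} can be averaged over a random $g$. It is therefore enough for $g_F$ to be a mean of small networks, and this avoids a cost exponential in $D$. Let $\eta_l=2^{l-J}$ for $0\le l\le J$. We call a function $G$ \emph{$\psi$-simple} on block $j$ if there are random $g_0,\dots,g_J\in\cF$ such that
\begin{equation}\label{eq:simple}
\eta_l\,\E\|g_l\|_j^2+\frac{\E\,\cW(g_l)}{n\eta_l}\precsim\psi\quad\text{for all }l,\qquad\text{and}\qquad\Big\|G-2\sum_{l=0}^J\E g_l\Big\|_j^2\precsim\psi .
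\end{equation}

\begin{lemma}\label{lem:approx}
(a) For every splitting, $\phi_j^\circ$ is $\psi$-simple with $\psi=\sum_a\Psi_n(\pd^{(a)},r_j)$, and $\cE_j\precsim\psi+z/n$.
(b) Every $g_F$ is $\psi_j$-simple, with constants that do not depend on $F$.
\end{lemma}

The proof draws posterior samples by maximizing randomly perturbed log-likelihoods, as in the Gumbel and Poisson representations of \citet{maddison} and \citet{li}. A ReLU network can carry out this maximization over a short list of candidates. We group the candidates by local mass, telescope over the groups as in multilevel Monte Carlo \citep{giles}, and use Maurey's averaging argument \citep[see][]{barron93}.

\section{Conclusion and Discussions}
Flow matching attains the Wasserstein-dimension rate with one noise draw and at most one weight per observation, and without knowledge of the dimension. Because the analysis compares the fitted field with the population velocity, it also yields rates that the empirical measure cannot reach.

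Several questions remain. We assume a global minimizer of \eqref{eq:erm} and say nothing about the cost of finding it. The proof uses the noise in the sampler and does not cover the deterministic ODE. We have not optimized the power of $D\log n$ or the number of steps. We also do not know whether a single network shared by all blocks would suffice, or whether $2p$ can be replaced by $p$ in Theorem~\ref{main}(b).

\appendix
\section*{Appendices}
We use repeatedly that, for $Z\sim\cN(0,I_D)$ and $K$ as in D~\ref{design},
\begin{equation}\label{eq:gauss}
\prob(\|Z\|_\infty>K-1)\le1/n,\qquad\E\sum_{i=1}^D(|Z_i|-K+1)_+^2\le De^{-(K-1)^2/2}\le n^{-2}.
\end{equation}
For $\theta$ in block $j$ and $\theta<\theta'\le1$, the $i$th coordinate of $(Y_{\theta'}-Y_\theta)/\sigma_j$ is at most $1+|Z_i|$ in absolute value, for some standard Gaussian vector $Z$. Clipping thus changes this vector by at most $1/n$ in $L^2$. Taking $\theta'=1$ gives
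\begin{equation}\label{eq:clip}
\|\phi_j^\star-\phi_j^\circ\|_j\le1/n .
\end{equation}

\section{Omitted Proofs from Sections~\ref{background} and~\ref{examples}}\label{app:dim}
\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Suppose that $M$ disjoint Borel sets $Q_i$ of diameter at most $r$ carry mass at least $1-\tau$. For $x\in Q_i$ we have $\mu(B(x,r))\ge\mu(Q_i)$, so
\begin{equation}\label{eq:cover}
\Psi_n(\mu,r)\le\tau+\sum_i\sqrt{\mu(Q_i)/n}\le\tau+\sqrt{M/n}.
\end{equation}
For (b), let $d=k\vee2p$. Since $1\wedge u\le u^{2p/d}$, we get $\Psi_n(\mu,r)\le1\wedge\big((R_0/r)^{d/2}n^{-1/2}\big)\le(R_0/r)^pn^{-p/d}$.

For (a), let $d>d_p^\ast(\mu)$. The map $s\mapsto sp/(s-2p)$ is decreasing, so $\cN_\epsilon(\mu,\epsilon^{dp/(d-2p)})\le\epsilon^{-d}$ for all small $\epsilon$. For large $n$, apply \eqref{eq:cover} to this cover with $\epsilon=n^{-(d-2p)/d^2}\wedge\frac r{2\sqrt D}$. This gives
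\[
\Psi_n(\mu,r)\le2n^{-p/d}+1\wedge\big((2\sqrt D/r)^{d/2}n^{-1/2}\big)\le\big(2+(2\sqrt D/r)^p\big)n^{-p/d}.
\]
Multiplying by $r^p$ shows that $\cR_{p,n}(\mu)=O(n^{-1/d})$.
\end{proof}

\begin{proof}[Proof for the bit-depth example]
Let $2p<s<D$ and $\epsilon=2^{-l-1}$. Then $\epsilon^{sp/(s-2p)}=o(2^{-\varsigma l})$, so for large $l$ an admissible cover contains half of $G_l$. Each ball holds at most one point of $G_l$, so at least $2^{lD-1}$ balls are needed. Hence $d_p^\ast(\mu)\ge D$, and covering the whole cube gives equality.

Given $r\le1$, let $k\ge0$ be the least integer with $\sqrt D2^{-k}\le r$. For $x\in G_l$, the ball $B(x,r)$ contains a point of $G_{l\wedge k}$, so its mass is at least $(1-2^{-\varsigma})2^{-(\varsigma+D)(l\wedge k)}$. We have $1\wedge u^{-1/2}\le u^{-2p/D}$ and $(\varsigma+D)2p/D=\varsigma+p$. Therefore, with constants depending on $D$ and $p$,
\[
\Psi_n(\mu,r)\lesssim n^{-2p/D}\sum_{l\ge0}2^{-\varsigma l}2^{(\varsigma+p)(l\wedge k)}\lesssim n^{-2p/D}2^{pk}\lesssim n^{-2p/D}r^{-p}.\qedhere
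\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sketch}}
\subsection{Error Decomposition}
\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $Q_j$ be the law of the endpoint of hybrid $j$ after projection onto $B(0,1)$, so that $Q_0=\hP$. In hybrid $j$ or $j+1$, the displacement between times $T^-$ and $T_J$ has three parts. The first is an increment of $Y$ over an interval of length at most $1-T^-\le4^q\sigma_j^2$. The second is the sum of the drift terms in \eqref{eq:sampler}. Since $\sum_kh_k/(1-\theta_k)\le3$ on each block, its norm is at most $6\bK\sigma_j$. The third is an isotropic Gaussian vector of variance at most $\sigma_j^2$ per coordinate. By \eqref{eq:gauss}, the displacement is at most $C2^q\bK\sigma_j$ outside an event of probability $2/n$.

The two hybrids have the same law at time $T^-$. Couple them to agree at that time and, conditionally on that state, couple their endpoints maximally. The endpoints then differ with probability $\tau_j$. The projection is $1$-Lipschitz and its range has diameter $2$, so
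\[
\fW_p(Q_j,Q_{j+1})\le C2^q\bK\sigma_j\tau_j^{1/p}+2(4/n)^{1/p}.
\]
For $j\ge J-q$ we use $\tau_j\le1$ and $\sigma_j\le2^qn^{-1/2}$. Coupling $Y_{T_J}$ with $X$ gives $\fW_p(Q_J,\pd)\le\bK n^{-1/2}+2n^{-1/p}$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Discretization and Sampling Error}
\begin{proof}[Proof of Lemma~\ref{lem:tv}]
All expectations are under the law of $(X,Y)$. Write $Y_k=Y_{\theta_k}$, $\mu_k=\E[X\mid Y_k]$ and $s_k=\theta_k/(1-\theta_k)$. On block $j$,
\[
h_k=\frac{3\sigma_j^2}{4H},\qquad s_{k+1}-s_k=\frac{h_k}{(1-\theta_k)(1-\theta_{k+1})}\le\frac{12}{H\sigma_j^2}.
\]
Given $Y_k$ and $X=x$, the state $Y_{k+1}$ is Gaussian with mean $Y_k+\frac{h_k}{1-\theta_k}(x-Y_k)$ and covariance $\frac{h_k(1-\theta_{k+1})}{1-\theta_k}I_D$. Denote this density, evaluated at $Y_{k+1}$, by $f_k(x)$. Let $p_k$ be the transition density of $Y$ from $Y_k$ to $Y_{k+1}$. The transition density of the sampler is $f_k(\mu_k+\sigma_j\delta_k)$, where $\delta_k=(\hphi_j-\phi_j^\star)(Y_k,\theta_k)$. With products and sums taken over block $j$, define
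\[
L_j=\prod_k\frac{f_k(\mu_k+\sigma_j\delta_k)}{p_k},\qquad L_j^0=\prod_k\frac{f_k(\mu_k)}{p_k},\qquad
M_j=\sum_k\frac{\sigma_j\langle\delta_k,Y_{k+1}-\E[Y_{k+1}\mid Y_k]\rangle}{1-\theta_{k+1}} .
\]
Then $\E L_j=\E L_j^0=1$ and $\E M_j=0$. Expanding the Gaussian densities gives
\begin{equation}\label{eq:logL}
\log L_j=\log L_j^0+M_j-\frac{\sigma_j^2}2\sum_k(s_{k+1}-s_k)\|\delta_k\|^2 .
\end{equation}
Let $\kappa_j=-\E\log L_j$ and $\kappa_j^0=-\E\log L_j^0$ be the corresponding Kullback--Leibler divergences.

\emph{Step 1: the divergences.} We argue as in \citet{reeves}. Let $m_k=\E\|X-\mu_k\|^2$. Since $X\to Y_{k+1}\to Y_k$ is a Markov chain, Lemma~\ref{lem:lit}(b) gives
\[
I(X;Y_{k+1}\mid Y_k)=I(X;Y_{k+1})-I(X;Y_k)\ge\tfrac12(s_{k+1}-s_k)m_{k+1}.
\]
It follows that
\[
\E\log\frac{p_k}{f_k(\mu_k)}=\E\log\frac{f_k(X)}{f_k(\mu_k)}-I(X;Y_{k+1}\mid Y_k)\le\tfrac12(s_{k+1}-s_k)(m_k-m_{k+1}).
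\]
The sequence $m_k$ is nonincreasing, and $m_k\le\E\|X-Y_k\|^2\le D\sigma_j^2$ on block $j$. Summing and using \eqref{eq:logL}, we obtain
\begin{equation}\label{eq:kl}
\kappa_j^0\le6D/H,\qquad\kappa_j\le6(e_j+D/H).
\end{equation}
Hybrids $j$ and $j+1$ differ only in their transitions on block $j$, so Pinsker's inequality gives $\tau_j\le\sqrt{\kappa_j/2}$. This proves \eqref{eq:pinsker}.

\emph{Step 2: the later blocks.} Let $L'=L_{j+1}\cdots L_{j+q}$. Up to time $T^+\le T_J$, the two hybrids have densities $L_jL'$ and $L'$ with respect to the law of $Y$ on the grid. After $T^+$ they use the same transitions. Writing $F=F(Y^-,Y^+)$, we get
\[
\tau_j\le\sup_F\E[(L_j-1)L'F]=\sup_F\big\{\E[(L_j-1)F]+\E[(L_j-1)(L'-1)F]\big\}.
\]
Let $\mathcal G$ be generated by the path up to $T_{j+1}$, and let $\tau'=\frac12\E[\,|L'-1|\mid\mathcal G]\le1$. Then $|\E[(L'-1)F\mid\mathcal G]|\le\tau'$, and Pinsker's inequality, applied conditionally, gives $\E(\tau')^2\le\frac12\sum_{i=j+1}^{j+q}\kappa_i$. Put $u=|\sqrt{L_j}-1|$. We have $|L_j-1|\le u^2+2u$ and $\E u^2=2\E(1-\sqrt{L_j})\le\kappa_j$. Hence
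\begin{equation}\label{eq:cross}
\E[(L_j-1)(L'-1)F]\le\E[(u^2+2u)\tau']\le2\kappa_j+\frac12\sum_{i=j+1}^{j+q}\kappa_i .
\end{equation}

\emph{Step 3: linearization.} The variable $L_j-1-\log L_j$ is nonnegative with mean $\kappa_j$, and \eqref{eq:logL} gives $\log L_j\le(L_j^0-1)+M_j$. Since $0\le F\le1$,
\begin{equation}\label{eq:lin}
\E[(L_j-1)F]\le\kappa_j+\E[(L_j^0-1)F]+\E[M_jF]\le\kappa_j+\sqrt{\kappa_j^0/2}+\E[M_jF].
\end{equation}
Given $(X,Y^-,Y_k,Y^+)$, the path on $[\theta_k,T^+]$ is a Brownian bridge from $Y_k$ to $Y^+$. Therefore
\[
\E[Y_{k+1}\mid Y^-,Y_k,Y^+]-\E[Y_{k+1}\mid Y_k]=\frac{h_k}{T^+-\theta_k}\big(Y^+-\E[Y^+\mid Y_k]\big),
\]
and so
\[
\E[M_jF]=\sum_k\frac{\sigma_jh_k\,\E\langle\delta_k,\Cov(F,Y^+\mid Y_k)\rangle}{(1-\theta_{k+1})(T^+-\theta_k)}=48\langle\hphi_j-\phi_j^\star,g_F\rangle_j .
\]
Together with \eqref{eq:kl}, \eqref{eq:cross} and \eqref{eq:lin}, this proves \eqref{eq:linear}.
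\end{proof}

\subsection{Estimation Error}
\begin{proof}[Proof of Lemma~\ref{lem:erm}]
We drop the index $j$. Let $R=\cl((X-Y_\theta)/\sigma_j)$. The data in \eqref{eq:erm} are $n$ independent copies of $(V,R)$, and we write $\E_n$ for their empirical mean. The vectors $R$, $\phi^\circ$ and all $\phi\in\cF$ have norm at most $\bK$. Comparing $\hphi$ with $0$ in \eqref{eq:erm} gives
\begin{equation}\label{eq:size}
\cW(\hphi)\le\bK^2/\lambda=n/(C_0b).
\end{equation}
Both claims are trivial for competitors $\phi$ and test functions $g$ of size above $n$, so we restrict to sizes at most $n$.

\emph{Step 1: uniform deviations.} A smallest network with $w\le n$ edges has at most $w$ hidden nodes. Hence
\begin{equation}\label{eq:count}
\#\{\phi\in\cF:\cW(\phi)=w\}\le\big(2(w+2D+2)^22^{2b+2}\big)^w\le e^{Cbw}.
\end{equation}
So $\sum_{\cW(\phi)\le n}e^{-C_1b\cW(\phi)}\le2$ for an absolute constant $C_1$ that does not depend on $C_0$. Consider
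\[
F_1=\|\phi-R\|^2-\|\phi^\circ-R\|^2,\quad F_2=\langle\phi^\circ-R,g\rangle,\quad F_3=\|g\|^2,\quad F_4=\langle\phi-\phi^\circ,g\rangle .
\]
Each is bounded by $8\bK^2$ and has second moment at most $16\bK^2a^2$, where $a=\|\phi-\phi^\circ\|_j$ for $F_1,F_4$ and $a=\|g\|_j$ for $F_2,F_3$. Apply Lemma~\ref{lem:lit}(a) with $u=z+3+C_1bw$, where $w$ is the total size of those networks among $\phi,g$ that appear in the variable. The failure probabilities sum to at most $20e^{-z-3}\le e^{-z}$. On the remaining event, every one of these variables satisfies
\begin{equation}\label{eq:bern}
|(\E_n-\E)F_i|\le C\big(a\sqrt{\bK^2u/n}+\bK^2u/n\big).
\end{equation}

\emph{Step 2: the excess risk.} Let $\zeta=\bK^2z/n$. We have $\E F_1=\|\phi-\phi^\circ\|_j^2$. For $C_0$ large, \eqref{eq:bern} gives $|(\E_n-\E)F_1|\le\frac12\|\phi-\phi^\circ\|_j^2+\frac12\lambda\cW(\phi)+C\zeta$. The minimality of $\hphi$ then yields
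\begin{equation}\label{eq:oracle}
\|\hphi-\phi^\circ\|_j^2+\lambda\cW(\hphi)\le3\inf_\phi\big\{\|\phi-\phi^\circ\|_j^2+\lambda\cW(\phi)\big\}+C\zeta\precsim\cE_j .
\end{equation}

\emph{Step 3: orthogonality.} At the cost of a factor $2$, assume that $\eta$ is a power of two. Clipping uses $O(D)$ edges, so $\cl(\hphi-\eta g)$ lies in $\cF$ and has size at most $\cW(\hphi)+\cW(g)+CD$. Since $R\in[-K,K]^D$, clipping does not increase the distance to $R$. Comparing $\hphi$ with this function in \eqref{eq:erm} gives
\[
2\eta\,\E_n\langle\hphi-R,g\rangle\le\eta^2\,\E_n\|g\|^2+\lambda(\cW(g)+CD).
\]
Put $\varrho=\lambda\cW(g)+\zeta$, and take $\phi=\hphi$ in $F_4$. Since $\E F_2=0$, inequality \eqref{eq:bern} shows that
\[
\E_n\|g\|^2\le2\|g\|_j^2+C\varrho,\qquad|\E_nF_2|\le C\big(\eta\|g\|_j^2+\varrho/\eta\big),
\]
\[
|(\E_n-\E)F_4|\le C\big(\|\hphi-\phi^\circ\|_j^2+\lambda\cW(\hphi)+\varrho\big).
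\]
Insert these bounds and \eqref{eq:oracle} into the identity
$\langle\hphi-\phi^\circ,g\rangle_j=\E_n\langle\hphi-R,g\rangle-\E_nF_2-(\E_n-\E)F_4$.
As $\lambda\precsim1/n$, $\eta\le1$ and $z\ge1$, we obtain \eqref{eq:orth}.
\end{proof}

\subsection{Approximation Result}
Fix a block $j$. We need networks that sample a latent variable $U$ from its conditional law given $V$ and report an attribute $\chi(U)$. There are two cases.
\begin{itemize}
\item[(A)] $U=X^{(a)}$ is a part of a splitting, $\chi(U)=U$, $\nu(U)=\pd^{(a)}(B(U,r_j))$, and $\psi=\Psi_n(\pd^{(a)},r_j)$.
\item[(B)] $U=(X,Y^-,Y^+)$, $\chi(U)=(F(Y^-,Y^+),Y^+)$, $\nu(U)=\pd(B(X,r_j))$, and $\psi=\psi_j$.
\end{itemize}
In both cases $\psi=\E[1\wedge(n\nu(U))^{-1/2}]$. Let $[\chi]$ denote $\chi$ rounded to multiples of $2^{-b}$.

\begin{lemma}\label{lem:select}
In either case there are a random map $v\mapsto U_*(v)$ and random networks $S_0,\dots,S_J$, jointly independent of $V$, such that $U_*(v)$ has the law of $U$ given $V=v$, and
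\[
\prob\big(S_l(V)\ne[\chi(U_*(V))]\big)\le C\psi/\eta_l,\qquad\E\operatorname{size}(S_l)\precsim n\eta_l\psi .
\]
\end{lemma}

\begin{proof}
For $v=(y,\theta)$, let $\rho_v$ be the density of the conditional law of $U$ with respect to its prior law. Then $\rho_v(u)\propto e^{\ell_v(u)}$, where $\ell_v$ is as follows. In case (A), \eqref{eq:post} factorizes over the parts, and $\ell_v(u)=(\langle y,u\rangle-\theta\|u\|^2/2)/(1-\theta)$. In case (B), the Brownian bridge density gives
\[
\ell_v(x,y^-,y^+)=\frac{\langle y,y^-\rangle-\|y^-\|^2/2}{\theta-T^-}+\frac{\langle y,y^+\rangle-\|y^+\|^2/2}{T^+-\theta}+\frac{\|y^+-y^-\|^2}{2(T^+-T^-)},
\]
where the first term is omitted if $T^-=0$, since then $y^-=0$. At $\theta=0$ we have $y=0$, and both formulas correctly give $\rho_v=1$.

\emph{Step 1: the density is controlled by the local mass.} We claim that
\begin{equation}\label{eq:density}
\prob\big(\nu(U)\rho_V(U)>e^5\big)\le3/n .
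\end{equation}
Fix $\theta>0$. Write $Y_\theta=\theta X+\sqrt{\theta(1-\theta)}Z$ and $s=\theta/(1-\theta)\le4/\sigma_j^2$. In case (A), let $\bar u$ be the barycenter of $\pd^{(a)}$ on $B(U,r_j)$. By Jensen's inequality,
\[
\frac1{\rho_V(U)}=\int e^{\sqrt s\langle Z,u-U\rangle-s\|u-U\|^2/2}\,\pd^{(a)}(\diff u)\ge\nu(U)\,e^{\sqrt s\langle Z,\bar u-U\rangle-sr_j^2/2}.
\]
Here $Z$ is independent of $U$ and $\sqrt s\|\bar u-U\|\le\sqrt s\,r_j\le2/K$. So $\nu(U)\rho_V(U)\le e^3$ with probability at least $1-1/n$.

In case (B), write $\rho_V(U)=\frac{p(Y_\theta\mid U)}{p(Y_\theta\mid X)}\cdot\frac{p(Y_\theta\mid X)}{p(Y_\theta)}$ in terms of conditional densities. The second factor was just bounded, using the trivial splitting. The first is a ratio of Gaussian densities with variances $(1-\epsilon)\theta(1-\theta)$ and $\theta(1-\theta)$, where
\[
1-\epsilon=\frac{(\theta-T^-)(T^+-\theta)}{(T^+-T^-)\,\theta(1-\theta)}\ge\frac{\theta-T^-}{\theta(1-T^-)}\cdot\frac{T^+-\theta}{1-\theta}\ge(1-4^{-q})^2 .
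\]
Thus $0\le\epsilon\le\bK^{-4}/2$. Decompose $Z=\sqrt\epsilon Z'+\sqrt{1-\epsilon}Z''$ into its conditional mean given $U$ and the residual, with $Z',Z''$ standard Gaussian. The logarithm of the first factor is
\[
-\frac D2\log(1-\epsilon)+\frac{\|Z\|^2-\|Z''\|^2}2\le D\epsilon+\frac\epsilon2\|Z'\|^2+\sqrt\epsilon\,\|Z'\|\|Z''\| .
\]
This is at most $2$ when $\|Z'\|,\|Z''\|\le\bK$, which proves \eqref{eq:density}.

\emph{Step 2: an exact sampler.} Let $\{(U_i,\Gamma_i)\}$ be a Poisson process whose intensity is the product of the prior law of $U$ and Lebesgue measure on $(0,\infty)$. Let $(U_*(v),\Gamma_*(v))$ be the point that maximizes $\ell_v(U_i)-\log\Gamma_i$, and call it the winner. By the mapping theorem \citep{kingman}, the points $(U_i,\Gamma_i/\rho_v(U_i))$ form a Poisson process whose intensity is the product of the conditional law and Lebesgue measure. Hence $U_*(v)$ has the conditional law, and $(U_*(V),V)$ has the law of $(U,V)$. If $E_1<E_2$ are the two smallest values of $\Gamma_i/\rho_v(U_i)$, then $E_1$ is standard exponential, and so is the winning margin $\log(E_2/E_1)$.

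\emph{Step 3: short lists.} List $l$ consists of the points with
\[
\nu(U_i)\ge4^{-l},\qquad1/n\le\Gamma_i\le e^5\log n/\nu(U_i),
\]
for which each vector in $U_i$ has norm at most $\bK$. Since $n\le4^J<4n$, we have $\E[1\wedge2^{-J}\nu(U)^{-1/2}]\le\psi$. The integrand is at least $\eta_l$ when $\nu<4^{-l}$, and at least $2^{-J-l}/\nu$ when $\nu\ge4^{-l}$. Therefore
\begin{equation}\label{eq:levels}
\prob\big(\nu(U)<4^{-l}\big)\le\psi/\eta_l,\qquad\E\big[\nu(U)^{-1};\ \nu(U)\ge4^{-l}\big]\le4n\eta_l\psi .
\end{equation}
The expected length of list $l$ is thus at most $Cn\eta_l\psi\log n$.

Call $(V,\{(U_i,\Gamma_i)\})$ good if the winner is in list $l$, its margin is at least $1/n$, and $\|Y_\theta\|\le\bK$. We have $\Gamma_*\nu(U_*)=E_1\rho_V(U_*)\nu(U_*)$, and each of the events $\{E_1>\log n\}$, $\{\min_i\Gamma_i<1/n\}$ and $\{\log(E_2/E_1)<1/n\}$ has probability at most $1/n$. With \eqref{eq:gauss}, \eqref{eq:density} and \eqref{eq:levels}, the probability of not being good is at most $\psi/\eta_l+C/n\le C\psi/\eta_l$.

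\emph{Step 4: the network.} Let $\omega(\theta)=1-\theta$ in case (A). In case (B), let $\omega(\theta)=(\theta-T^-)(T^+-\theta)$, with the first factor omitted if $T^-=0$. Since $\sigma_j^2>1/n$, we always have $\omega\ge1/(8n^2)$. For each listed point, the score $\omega(\theta)(\ell_v(U_i)-\log\Gamma_i)$ is an affine function of $(y,\theta,\theta y,\theta^2)$ with coefficients at most $(nD)^C$.

Compute $\theta y$ and $\theta^2$ once by Lemma~\ref{lem:lit}(c), and round the coefficients. For $C_0$ large, this gives values $a_i$ within $1/(32n^3)$ of the scores whenever $\|y\|\le\bK$. Set
\[
S_l(v)=\sum_{i\in\text{list }l}\relu\Big(1-16n^3\big(\max_{i'}a_{i'}-a_i\big)\Big)\,[\chi(U_i)],
\]
where the maximum runs over the list and is computed by $a\vee a'=a+\relu(a'-a)$. On the good event, the score of the winner exceeds every other score by at least $1/(8n^3)$. Its coefficient in $S_l$ is then $1$ and all others are $0$, as required. The network has $O(D)$ edges per listed point and $O(D\log(nD))$ further edges. The size bound follows because $n\eta_l\psi\ge1/2$.
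\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $G$ be $\phi_j^\circ$ or $g_F$, and let $\psi$ be as in the corresponding statement. We construct a random function $G_\infty$ and random $G_0,\dots,G_J\in\cF$ such that
\begin{equation}\label{eq:G}
\|G-\E G_\infty\|_j\le1/n,\qquad\E\|G_l-G_\infty\|_j^2\precsim\psi/\eta_l,\qquad\E\,\cW(G_l)\precsim n\eta_l\psi .
\end{equation}
Then $g_l=(G_l-G_{l-1})/2\in\cF$, with $G_{-1}=0$, satisfies \eqref{eq:simple}. Here we use $\psi\ge\eta_0$ for $l=0$, and $\eta_J=1$ for the remainder.

For $G=\phi_j^\circ$, apply case (A) of Lemma~\ref{lem:select} independently to each part, and set
\[
G_\infty(v)=\cl\Big(\sigma_j^{-1}\Big(\sum_aU_*^{(a)}(v)-y\Big)\Big).
\]
The parts are independent given $V$, by \eqref{eq:post}, so $\E G_\infty=\phi_j^\circ$.

For $G=g_F$, take two independent copies of case (B), with attributes $(F',Y')$ and $(F'',Y'')$ at the input $v$. With an independent $\upsilon\sim\operatorname{Unif}[0,1]$, set
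\[
G_\infty(v)=\mathbf 1\{w(\theta)\ge\upsilon\}\,F'\,\cl\Big(\frac{Y'-Y''}{2\sigma_j}\Big).
\]
Without the clipping, its mean would be exactly $g_F(v)$. The clipped vector is the average of $(Y'-y)/\sigma_j$ and $(y-Y'')/\sigma_j$, and the distance to $[-K,K]^D$ is convex. The remark after \eqref{eq:gauss}, with $\theta'=T^+$, therefore gives $\|g_F-\E G_\infty\|_j\le1/n$.

In both cases, define $G_l$ by substituting the outputs of $S_l$ for the attributes and clipping the result. This takes $O(D^2)$ additional edges. Indeed, $\sigma_j^{-1}$ is a power of two. The indicator is a threshold in $\theta$ on a grid of spacing at least $1/(2n^2)$, so a ReLU ramp computes it exactly there. Multiplication of $u\in[-K,K]$ by $e\in\{0,1\}$ is implemented as $\relu(u-K+Ke)-\relu(-u-K+Ke)$. If all the copies of $S_l$ succeed, then $\|G_l(V)-G_\infty(V)\|\le1/n$, since only rounding errors remain. Otherwise the difference is at most $2\bK$. Lemma~\ref{lem:select} and a union bound now give \eqref{eq:G}.

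It remains to bound $\cE_j$. Let $g_l^{(i)}$ be mutually independent copies of the functions $g_l$ built for $\phi_j^\circ$, and let
\[
\phi=\cl\Big(2\sum_{l=0}^J\eta_l\sum_{i=1}^{1/\eta_l}g_l^{(i)}\Big)\in\cF .
\]
Since $\phi_j^\circ$ takes values in $[-K,K]^D$, the bias--variance decomposition and \eqref{eq:simple} give
\[
\E\|\phi-\phi_j^\circ\|_j^2+\frac{\E\,\cW(\phi)}n\le\Big\|\phi_j^\circ-2\sum_l\E g_l\Big\|_j^2+\sum_l\Big(4\eta_l\E\|g_l\|_j^2+\frac{\E\,\cW(g_l)+CD}{n\eta_l}\Big)\precsim\psi ,
\]
where we used $1/(n\eta_l)\le2\psi$. Some realization of $\phi$ satisfies the same bound.
\end{proof}

\section{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{main}]
The bound on the total size follows from \eqref{eq:size} and $J\le b$.

Let $z=\log(eJ/\xi)\precsim\log(e/\xi)$. If $z>n$, both claims follow from $\fW_p(\hP,\pd)\le2$. Otherwise, work on the event of probability at least $1-\xi$ on which Lemma~\ref{lem:erm} holds for all $J$ blocks. This event depends neither on $p$ nor on a splitting. By Lemma~\ref{lem:approx}(a) and \eqref{eq:clip}, for every splitting,
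\begin{equation}\label{eq:ej}
e_j\precsim\cE_j\precsim\sum_a\Psi_n(\pd^{(a)},r_j)+z/n .
\end{equation}

\emph{Part (a).} The trivial splitting gives $e_j+\cE_j\precsim\psi_j+z/n$. Fix $F$, and let $g_0,\dots,g_J$ be the random functions that Lemma~\ref{lem:approx}(b) provides for $g_F$. With expectations over these functions only,
\[
\langle\hphi_j-\phi_j^\star,g_F\rangle_j\le\sqrt{e_j}\,\Big\|g_F-2\sum_l\E g_l\Big\|_j+2\sum_l\E\langle\hphi_j-\phi_j^\circ,g_l\rangle_j+\frac{2(J+1)\bK}n .
\]
The first term is $\precsim e_j+\psi_j$. Inequality \eqref{eq:orth} holds for every realization of $g_l$. Use it with $\eta=\eta_l\vee\sqrt{z/n}$ and average. By \eqref{eq:simple} and $\|g_l\|_j\le\bK$,
\[
\E\langle\hphi_j-\phi_j^\circ,g_l\rangle_j\precsim\cE_j+\eta_l\E\|g_l\|_j^2+\frac{\E\,\cW(g_l)}{n\eta_l}+\sqrt{z/n}\precsim\psi_j+\sqrt{z/n}.
\]
These bounds are uniform in $F$. Since $\psi_i$ is nondecreasing in $i$, \eqref{eq:linear} gives
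\[
\tau_j\precsim\psi_{j+q}+\sqrt{z/n+1/H},\qquad0\le j<J-q.
\]
Finally, $\sigma_j=2^qKr_{j+q}$, so $\sigma_j\psi_{j+q}^{1/p}\precsim\cR_{p,n}(\pd)$. Taking $p$th roots does not increase the factors hidden in $\precsim$, and Lemma~\ref{lem:decomp} proves (a).

\emph{Part (b).} By \eqref{eq:pinsker}, \eqref{eq:ej} and $A\le D$,
\[
\sigma_j\tau_j^{1/p}\precsim\max_ar_j\Psi_n(\pd^{(a)},r_j)^{1/(2p)}+\Delta_p\le\max_a\cR_{2p,n}(\pd^{(a)})+\Delta_p .
\]
Lemma~\ref{lem:decomp} again completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose $d'<d$ that still satisfies the hypothesis on $d$. The $\cR$-term in the relevant part of Theorem~\ref{main} is $O(n^{-1/d'})$. For $\xi=\exp(-n^c)$ we have $\Delta_p\le(3n^{c-1})^{1/(2p)}$, and $(1-c)/(2p)>1/d$. Both terms are thus smaller than $n^{-1/d}$ by a power of $n$, which absorbs the prefactor. The remark about $d_p^\ast$ is Lemma~\ref{lem:dim}(a).
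\end{proof}

\section{Supporting Results from the Literature}
\begin{lemma}\label{lem:lit}\leavevmode
\begin{itemize}
\item[(a)] \textup{(Bernstein's inequality; \citealp[Section~2.8]{boucheron}.)} If $F^{(1)},\dots,F^{(n)}$ are independent copies of $F$ and $|F|\le M$, then with probability at least $1-2e^{-u}$,
$\big|\frac1n\sum_iF^{(i)}-\E F\big|\le\sqrt{2u\,\E F^2/n}+2Mu/n$.
\item[(b)] \textup{\citep[Theorem~2]{guo}} If $\E\|X\|^2<\infty$ and $Z\sim\cN(0,I_D)$ is independent of $X$, then
$\frac{\diff}{\diff s}I(X;\sqrt sX+Z)=\frac12\E\big\|X-\E[X\mid\sqrt sX+Z]\big\|^2$, and the right side is nonincreasing in $s$.
\item[(c)] \textup{\citep[proof of Proposition~2]{yarotsky}} Let $f(u)=2\relu(u)-4\relu(u-\frac12)$. On $[0,1]$, the function $u-\sum_{i=1}^k4^{-i}f^{\circ i}(u)$ is within $4^{-k-1}$ of $u^2$. By polarization and rescaling, for integers $k\ge a\ge1$, the product of two numbers in $[-2^a,2^a]$ is computed to within $4^{a-k}$ by a network with $O(k)$ edges whose weights are signed powers of two, of magnitude between $4^{-k}$ and $4^a$.
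\end{itemize}
\end{lemma}

\end{document}
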